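# A Short Proof of the Guarantees of Interactive Greedy and Local Search under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benabbou, Leroy, Lust and Perny proposed two interactive algorithms for maximizing an imprecisely known, normalized, monotonic submodular function under a matroid constraint. Given a tolerance δ, their greedy algorithm achieves at least (1 − 1/e)OPT − δ on a uniform matroid and (OPT − δ)/2 on any matroid. Their local search achieves (OPT − δ)/2 whenever it stops. We derive all three guarantees from one elementary lemma, proved by deleting the elements of an optimal basis one at a time. The main simplification is that an approximate local optimum, once its elements are sorted, satisfies the very inequality used to analyse the greedy algorithm. The proof uses only the definitions and needs no exchange bijection between bases.

**Keywords:** Submodular function, matroid, minimax regret, greedy search, local search.

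## 1 Introduction

Selection problems with diminishing returns are commonly modelled as the maximization of a monotonic submodular function over a matroid. When the function is known, the greedy algorithm has ratio 1 − 1/e on uniform matroids [10], and both greedy and single-swap local search have ratio 1/2 on all matroids [7]. Additive errors in the greedy steps have also been studied, see, e.g., [13]. Benabbou et al. [1] consider a function that is learned during the search through preference queries. Their main result, given as three propositions, is that these three ratios are preserved up to an additive tolerance.

Both proofs of the ratio 1/2 in [1] rest on a structural theorem: any two bases admit a bijection in which every pair is a feasible swap [2, 8]. This is a standard tool for such analyses, see, e.g., [4, 9, 15]. It is well known that the greedy algorithm can be analysed without it [5, 11]. For local search, Bruggmann and Zenklusen [3] give an alternative based on polyhedral cones and the Lovász extension.

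Here we prove the three propositions, with the same bounds, directly from the matroid axioms. We sort the basis returned by local search according to the loss caused by removing each element. Three inequalities then reduce its analysis to that of the greedy algorithm, so that a single lemma serves for the whole result.

The ingredients have precedents. The lemma uses the folklore backward augmentation argument, which descends from the analysis of the additive greedy algorithm [6], and the recurrence giving 1 − 1/e is that of [10]. Our two greedy proofs are therefore streamlined classical arguments. The substantial saving is that local search needs no separate machinery. The closest work we know on that side is that of Buchbinder and Feldman [4] and Terao [14], whose algorithms compare insertion gains with removal losses. In particular, the completion step in our Proposition 3 also appears in [14, Lemma 15].

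Section 2 gives the definitions and the lemma. Sections 3 and 4 apply it to the greedy algorithm and to local search. Section 5 compares the argument with earlier ones.

## 2 Background

We write $X+y$ for $X\cup\{y\}$ and $X-y$ for $X\setminus\{y\}$. A matroid $(E,\mathcal I)$ consists of a finite set $E$ and a non-empty family $\mathcal I\subseteq 2^E$ of *independent sets* satisfying:

- $(A_1)$ Every subset of an independent set is independent.
- $(A_2)$ If $X,Y\in\mathcal I$ and $|Y|>|X|$, then $X+y\in\mathcal I$ for some $y\in Y\setminus X$.

By $(A_2)$, all maximal independent sets, called *bases*, have the same size $r$. We leave aside the trivial case $r=0$. The matroid is *uniform* if every set of size at most $r$ is independent.

Every function $w:2^E\to\mathbb R$ considered below is normalized ($w(\emptyset)=0$), monotonic, and submodular, i.e., $w(A\cup B)+w(A\cap B)\le w(A)+w(B)$. The marginal contributions $\Delta(y|A)=w(A+y)-w(A)$ then satisfy

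$$0\le \Delta(y|B)\le\Delta(y|A)\qquad\text{for all } A\subseteq B\subseteq E,\ y\in E. \tag{1}$$

Indeed, marginal contributions are non-negative by monotonicity. If $y\in B$, then $\Delta(y|B)=0$. Otherwise, apply submodularity to $A+y$ and $B$.

Given $w$, let $X^*$ maximize $w$ over $\mathcal I$. Only the value $w(X^*)$ matters in the statements, so by monotonicity we may take $X^*$ to be a basis.

The algorithms maintain the set $W$ of functions compatible with the answers of a decision maker. They use the following regrets to decide when to stop asking queries.

**Definition 1.** For $X\in\mathcal S\subseteq 2^E$, let

$$MR(X,\mathcal S,W)=\max_{Y\in\mathcal S}\ \sup_{w\in W}\ \{w(Y)-w(X)\},\qquad MMR(\mathcal S,W)=\min_{X\in\mathcal S}MR(X,\mathcal S,W).$$

Queries can only shrink $W$. Hence, if $MR(X,\mathcal S,W)\le\varepsilon$ at some point of an execution, then $w(Y)\le w(X)+\varepsilon$ for all $Y\in\mathcal S$ and all $w$ in the final set $W_f$. This is all we use about elicitation.

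For an ordered basis $X=\{e_1,\dots,e_r\}$, put $X_i=\{e_1,\dots,e_i\}$, with $X_0=\emptyset$. The set of *candidates* at position $i$ is

$$C_i=\{y\in E\setminus X_{i-1} : X_{i-1}+y\in\mathcal I\}.$$

**Lemma 1.** *Consider an ordered basis, a set $Z\subseteq E$, and numbers $t_1,\dots,t_r$ such that $\Delta(y|Z)\le t_i$ for all $i$ and all $y\in C_i$. Then*

$$w(X^*)\le w(Z)+t_1+\dots+t_r.$$

*Proof.* Start with $Y=X^*$ and do the following for $i=r,\dots,1$. The set $Y$ is independent by $(A_1)$ and has $i$ elements, so it contains some $y\in C_i$ by $(A_2)$. Delete $y$ from $Y$. By (1), this decreases $w(Z\cup Y)$ by at most $\Delta(y|Z)\le t_i$. The value $w(Z\cup Y)$ is at least $w(X^*)$ at the start and equals $w(Z)$ at the end. □

## 3 The interactive greedy algorithm

The tolerance is split as $\delta=\delta_1+\dots+\delta_r$, with arbitrary $\delta_i\ge0$. In our notation, the first algorithm of [1] is as follows.

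**Algorithm 1.** Start with $X_0=\emptyset$. For $i=1,\dots,r$:

1. Let $\mathcal S=\{X_{i-1}+y:y\in C_i\}$.
2. Ask comparison queries on $\mathcal S$, updating $W$, until $MMR(\mathcal S,W)\le\delta_i$.
3. Choose $e_i\in C_i$ with $MR(X_{i-1}+e_i,\mathcal S,W)\le\delta_i$, and set $X_i=X_{i-1}+e_i$.

Return $X=X_r$.

Each $C_i$ is non-empty by $(A_2)$, and the output is a basis. (The listing in [1] starts with all of $E$ as candidates, tacitly assuming that elements $y$ with $\{y\}\notin\mathcal I$ have been discarded.)

Fix $w\in W_f$. We absorb the tolerances into the value of the current solution by setting

$$a_i=w(X_i)+\delta_1+\dots+\delta_i .$$

This sequence is non-decreasing, from $a_0=0$ to $a_r=w(X)+\delta$. Step 3 ensures that $w(X_{i-1}+y)\le w(X_i)+\delta_i$ for every candidate $y$, that is,

$$\Delta(y|X_{i-1})\le a_i-a_{i-1}\qquad\text{for all } y\in C_i. \tag{2}$$

We begin with the uniform case.

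**Proposition 1.** *On a uniform matroid, the basis $X$ returned by Algorithm 1 satisfies*

$$w(X)\ge\Big(1-\frac1e\Big)w(X^*)-\delta\qquad\text{for all } w\in W_f.$$

*Proof.* Fix $i$. Here (2) holds for all $y\in E$, since an element outside $C_i$ lies in $X_{i-1}$ and contributes zero. Lemma 1, with $Z=X_{i-1}$ and $t_1=\dots=t_r=a_i-a_{i-1}$, together with $w(X_{i-1})\le a_{i-1}$, gives $w(X^*)\le a_{i-1}+r(a_i-a_{i-1})$. Equivalently,

$$w(X^*)-a_i\le\Big(1-\frac1r\Big)\big(w(X^*)-a_{i-1}\big).$$

Hence $w(X^*)-a_r\le(1-1/r)^r\,w(X^*)\le w(X^*)/e$, and $a_r=w(X)+\delta$. □

The general case needs only a different choice of $Z$.

**Proposition 2.** *On any matroid, the basis $X$ returned by Algorithm 1 satisfies*

$$w(X)\ge\frac12\big(w(X^*)-\delta\big)\qquad\text{for all } w\in W_f.$$

*Proof.* By (1) and (2),

$$\Delta(y|X)\le w(X_i)-w(X_{i-1})+\delta_i\qquad\text{for all } i \text{ and all } y\in C_i. \tag{3}$$

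The right-hand sides sum to $w(X)+\delta$, so Lemma 1 with $Z=X$ gives $w(X^*)\le 2w(X)+\delta$. □

Note that this conclusion holds for any ordered basis satisfying (3), however it was obtained.

## 4 The interactive local search

Let $N_X$ be the set of bases obtained from a basis $X$ by replacing exactly one element. The second algorithm of [1] is as follows.

**Algorithm 2.** Start with any basis $X$ and repeat:

1. Let $\mathcal S=N_X\cup\{X\}$.
2. Ask comparison queries on $\mathcal S$, updating $W$, until $MMR(\mathcal S,W)\le\delta/r$.
3. If $MR(X,\mathcal S,W)\le\delta/r$, return $X$. Otherwise replace $X$ by a member of $N_X$ minimizing $MR(\cdot,\mathcal S,W)$.

When the algorithm stops, every $w\in W_f$ satisfies

$$w(X')\le w(X)+\delta/r\qquad\text{for all } X'\in N_X. \tag{4}$$

**Proposition 3.** *On any matroid, if Algorithm 2 stops, then the returned basis $X$ satisfies*

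$$w(X)\ge\frac12\big(w(X^*)-\delta\big)\qquad\text{for all } w\in W_f.$$

*Proof.* Fix $w\in W_f$ and order $X$ so that

$$w(X-e_1)\le\dots\le w(X-e_r).$$

It suffices to prove (3) with $\delta_i=\delta/r$. Let $y\in C_i$. If $y\in X$, then $\Delta(y|X)=0$ and (3) holds. Otherwise, use $(A_2)$ to complete $X_{i-1}+y$ to a basis with elements of $X$. This basis is $X-e_j+y$ for some $j\ge i$, and

$$
\begin{aligned}
\Delta(y|X)&\le w(X-e_j+y)-w(X-e_j) &&\text{(by (1))}\\
&\le w(X)-w(X-e_i)+\delta/r &&\text{(by (4) and } j\ge i)\\
&\le w(X_i)-w(X_{i-1})+\delta/r &&\text{(by (1), as } X_{i-1}\subseteq X-e_i).\qquad\square
\end{aligned}
$$

The order depends on $w$, which is harmless because the algorithm never uses it. As in [1], the statement concerns executions that stop. It also covers the variant of [1] that breaks cycles by halving the tolerance, since this only strengthens (4).

*Example 1.* The following instance shows why the order matters. Take items $v_1,v_2,v_3,v_4$ with utilities $2,\ 1,\ 2+\delta/2,\ 1+\delta/2$. Let $E$ consist of the four sets

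$$S_1=\{v_1\},\qquad S_2=\{v_2\},\qquad S_3=\{v_2,v_3\},\qquad S_4=\{v_1,v_4\},$$

and let $w$ be the total utility of the covered items. An independent set contains at most one of $S_1,S_3$ and at most one of $S_2,S_4$.

The basis $X=\{S_1,S_2\}$ has value $3$ and both its neighbors have value $3+\delta/2$, so (4) holds. Sorting gives $e_1=S_1$ and $e_2=S_2$. The right-hand sides of (3) are then $2+\delta/2=\Delta(S_3|X)$ and $1+\delta/2=\Delta(S_4|X)$. With the opposite order, (3) would fail for $i=1$ and $y=S_3$. Finally, $w(\{S_3,S_4\})=6+\delta=2w(X)+\delta$, so the bound is attained.

## 5 Comparison with earlier proofs

The table lists what each route to the local search guarantee requires beyond the definitions.

| Route | Ingredients |
|---|---|
| Pairing the two bases [1, 4, 15] | The bijective exchange theorem [2], then a summation of the swap inequalities |
| Polyhedral argument [3] | Convexity of the Lovász extension, and the fact that the swap directions at a basis generate the directions to all other bases |
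| Passing to the additive weights $\Delta(y\mid X-y)$, cf. [4, 14] | An approximate form of the theorem that a locally optimal basis is optimal for additive weights (see [12]), and two summation inequalities to return to $w$ |
| Section 4 | Sorting, three inequalities, and the lemma already used for the greedy algorithm |

Our argument does not reprove the exchange theorem implicitly. Different elements $y$ may use the same $e_j$ in Proposition 3, and on a uniform matroid all of them may use $e_r$. Such collisions are what the bijection is normally needed to prevent. After sorting they cost nothing, because the loss of $e_j$ is at most the loss of every earlier element.

For the greedy algorithm the savings are more modest. Lemma 1 merges two customary steps, namely ordering the optimal basis and bounding its value by a sum of marginal contributions. The sequence $a_i$ removes the geometrically weighted error sum carried through the proof in [1].

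We claim no priority for the general idea of ordering a local optimum. To our recollection, a greedy ordering is used in the interchange analysis of [10] for cardinality constraints, and we have not checked our argument against the original interchange proofs of [7, 10].

## 6 Conclusion

The three guarantees of [1] follow from one deletion argument. Applied to the successive greedy solutions on a uniform matroid, it gives the ratio 1 − 1/e. Applied to the final greedy solution, or to a sorted approximate local optimum, it gives the ratio 1/2 on any matroid. The additive terms are those of [1], and the bounds hold for every normalized monotonic submodular function compatible with the collected preferences.
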